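# UNIVERSAL VOCABULARIES: ONE EXACT INTERFACE FOR EVERY LINEAR DECISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A vocabulary of threshold atoms can fail to express a linear decision on the representation it displays. We show that this failure can be repaired once, before the decision is known. For every law on the unit ball of $\mathbb R^d$ there are $O(d^{3/2}\varepsilon^{-1}\log(d/\varepsilon)\log(1/\gamma))$ hyperplanes whose readings logically imply the decision of every linear head, outside its margin $\gamma$ and a set of mass $\varepsilon$. Space partitions give about $\varepsilon^{-d}$ hyperplanes for this task, and grids give a number polynomial in $1/\gamma$. Each of the factors $d^{3/2}$, $1/\varepsilon$ and $\log(1/\gamma)$ is necessary up to logarithms in $d/\varepsilon$, the last for $\log(1/\gamma)$ as large as $\varepsilon^{-1/2}$. Approximate agreement needs only $\widetilde\Theta(d/\varepsilon)$ atoms. The precision lower bound holds already in $\mathbb R^3$, where it also shows that weak $\varepsilon$-cuttings can require $\Omega(\varepsilon^{-3/2})$ planes. An audit that repairs failing heads as they arrive makes $O(d\varepsilon^{-1}\log(1/\gamma))$ repairs in total, while finding a universal vocabulary from samples alone is hard under a lattice assumption.

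## 1 INTRODUCTION

Many predictors end in a linear head on a learned representation. An explanation interface shows less than that representation, typically a list of yes–no readings of scalar quantities. Concept bottlenecks with thresholded displays are the standard example (Koh et al., 2020).

Anonymous (2026) asks whether such a display can express a frozen decision at all, and counts the hyperplanes needed when it can. That paper identifies three obstructions: lost information (B1), a curved boundary (B2), and a flat boundary whose direction is missing (B3). A linear head can meet only B3. For a single head the repair is trivial, since its own boundary can be added. But that repair says nothing about the next head, and the possible directions form a continuum.

Two questions follow. *Existence* asks whether every representation has one small vocabulary that is adequate for all linear heads. *Cost* asks how its size depends on dimension and precision, and how much of it is due to requiring exactness. The law of the representation is arbitrary. It may concentrate near many hyperplanes, at a different scale in each region.

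We answer in three steps. First, Theorem 2 gives a small universal vocabulary for every law. Second, Theorems 4 and 5 show that each main factor in its size is needed. Third, we determine what an auditor can construct from failing heads and from samples. Theorems 2 and 5 are the main results.

The closest earlier results partition space more freely. Simplicial partitions (Matoušek, 1992) use $O_d(\varepsilon^{-d})$ simplices of which any hyperplane crosses an $\varepsilon$ fraction. Extending their facets gives exponentially many atoms. Hu et al. (2026) study representations that serve a whole class of predictors, and use these partitions as codes for halfspaces. Polynomial partitioning (Guth & Katz, 2015) achieves degree $O_d(1/\varepsilon)$, but with curved walls. Har-Peled & Zheng (2023) require a hyperplane arrangement, as we do, in the companion problem of weak cuttings. They obtain $O(\varepsilon^{-d})$ hyperplanes in general and $\widetilde O(\varepsilon^{-3/2})$ in the plane.

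Other results use a margin. Random tessellations (Plan & Vershynin, 2014) pay polynomially in $1/\gamma$. Kane et al. (2017) obtain logarithmic dependence through adaptive comparison queries. Used non-adaptively, their bound gives about $(d\log(1/\gamma)/\varepsilon)^2$ hyperplanes, with a guarantee for a random head. They also show that comparisons fail in $\mathbb R^3$ without a precision bound. Our lower bound applies to arbitrary hyperplanes.

## 2 ONE VOCABULARY SERVES EVERY HEAD

Throughout, $d\ge2$ and $\varepsilon,\gamma\in(0,1/2]$, and unspecified constants are absolute. Let $B$ be the closed unit ball of $\mathbb R^d$, and let $\nu$ be the law of the representation.

A *head* is a function $h(x)=\langle w_h,x\rangle-b_h$ with $|w_h|=1$. Its decision is $R_h=\mathbf 1\{h\ge0\}$. Let $\mathcal H$ be the compact set of heads with $|b_h|\le1$. All other heads have constant decisions on $B$.

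An *interface* $A$ is a finite set of atoms $\mathbf 1\{\langle w,x\rangle\ge t\}$. The *cell* $A[x]$ is the set of points of $\mathbb R^d$ with the same readings as $x$. The interface *certifies* $h$ at $x$ if $R_h$ is constant on $A[x]$. Linear programming decides this, so the display can answer or abstain and is never wrong, as in reliable learning (Rivest & Sloan, 1988).

**Definition 1 (Universal budgets).** Let $\mathrm{Err}(A,h)$ be the least $\nu$-probability of disagreement between $R_h$ and a function of the readings. For $\nu$ on $B$, put
$$\mathrm{Unc}_\gamma(A,h)=\nu\{x:\ |h(x)|\ge\gamma\text{ and }A\text{ does not certify }h\text{ at }x\}.$$
The *exact budget* $K^{\rm ex}(\nu,\varepsilon,\gamma)$ is the least $|A|$ with $\mathrm{Unc}_\gamma(A,h)\le\varepsilon$ for all $h\in\mathcal H$. The *approximate budget* $K^{\rm app}(\nu,\varepsilon)$ is the least $|A|$ with $\mathrm{Err}(A,h)\le\varepsilon$ for all heads.

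**Theorem 2 (Universal exact vocabulary).** *For every Borel probability law $\nu$ on $B$,*
$$K^{\rm ex}(\nu,\varepsilon,\gamma)=O\!\left(\frac{d^{3/2}}{\varepsilon}\,\log\frac d\varepsilon\,\log\frac1\gamma\right).$$
*The atoms use $O(d\varepsilon^{-1}\log(d/\varepsilon))$ directions. Each certified decision is implied by at most $d$ of the readings.*

The interface displays a few affine scores to relative precision about $1/\sqrt d$. The difficulty is to choose scores that serve all heads, although different scores are informative at different inputs. The proof attaches an ellipsoid to each input and each distribution over scores. A fixed-point argument finds one distribution whose ellipsoids control every head on most inputs. A small sample of scores then reproduces most of the ellipsoids, so no union bound over heads is needed.

The margin exception is cheap to remove for laws with densities. If all one-dimensional marginals of $\nu$ have density at most $D\ge1$, take $\gamma=\varepsilon/D$. Every head is then certified on mass at least $1-3\varepsilon$, at a cost logarithmic in $D$. Applying the theorem to a rescaled monomial lift handles all polynomial boundaries of a given degree, using polynomial atoms.

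Refining thresholds along fixed directions cannot achieve this. Given a finite set $\mathcal W$ of directions, choose orthonormal $e,e'$ with $\langle w,e\rangle\ne0$ for all $w\in\mathcal W$. Let $x=te\pm\gamma e'$, with $t$ uniform on $[-1/2,1/2]$ and a fair sign. An atom with direction in $\mathcal W$ separates the two points with the same $t$ with probability at most $C_{\mathcal W}\gamma$. Hence $k$ such atoms leave error at least $(1-C_{\mathcal W}\gamma k)/2$ for the head $\langle e',\cdot\rangle$, and $k$ must grow like $1/\gamma$.

For comparison, a standard entropy-increment argument bounds the approximate budget.

**Proposition 3 (Universal approximate vocabulary).** *For every law on $\mathbb R^d$, $K^{\rm app}(\nu,\varepsilon)=O(d\varepsilon^{-1}\log(1/\varepsilon))$.*

## 3 THREE COSTS OF EXACTNESS

Dimension and coverage are already costly for the uniform law.

**Theorem 4 (Dimension and coverage).** *Let $\nu$ be uniform on $B$, $\varepsilon\le10^{-3}$ and $\gamma\le\varepsilon/\sqrt d$. Then*
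$$K^{\rm ex}(\nu,\varepsilon,\gamma)\ge\frac{d^{3/2}}{150\,\varepsilon},\qquad K^{\rm app}(\nu,\varepsilon)\ge\frac{d}{1000\,\varepsilon}.$$

The factor $\log(1/\gamma)$ could be mistaken for an artifact. Quantiles remove it on the line, polynomial partitions do not have it, and neither does Proposition 3. It is nevertheless necessary.

**Theorem 5 (Precision).** *For $\varepsilon\le1/256$ and $\gamma\le\varepsilon^{1000}$, there is a finitely supported law on the unit ball of $\mathbb R^3$ with*
$$K^{\rm ex}(\nu,\varepsilon,\gamma)=\Omega\!\left(\frac1\varepsilon\min\left\{\frac{\log(1/\gamma)}{\log(1/\varepsilon)},\ \varepsilon^{-1/2}\right\}\right).$$

The same law embeds in every higher dimension. For fixed $d\ge3$ and $1000\log(1/\varepsilon)\le\log(1/\gamma)\le\varepsilon^{-1/2}$, the worst-case exact budget is therefore $\varepsilon^{-1}\log(1/\gamma)$, within a factor $O(\log(1/\varepsilon))$ in either direction.

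The construction lifts a planar grid to a quadratic cone and places a tiny convex cluster at each lifted point. A plane passing exactly through many lifted points only trims their clusters. Shifting it splits clusters substantially, but only those of one size.

The same construction has a consequence with no margin parameter. A *weak $\varepsilon$-cutting* of $n$ planes is a set of planes such that every open convex set avoiding them meets at most $\varepsilon n$ of the given planes (Har-Peled & Zheng, 2023).

**Corollary 6 (No near-linear weak cuttings).** *For arbitrarily small $\varepsilon$, there is a finite set of planes in $\mathbb R^3$ whose weak $\varepsilon$-cuttings all have more than $\varepsilon^{-3/2}/128$ planes.*

Table 1: Worst-case costs, up to logarithms in $d/\varepsilon$.

| Parameter | Exact | Approximate | What forces the exact cost |
|---|---|---|---|
| Coverage | $1/\varepsilon$ | $1/\varepsilon$ | Few hyperplanes leave large cells |
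| Dimension | $d^{3/2}$ | $d$ | Certification depends on the full width of a cell |
| Precision | $\log(1/\gamma)$ | none | One plane splits many clusters at only one scale |

## 4 AUDIT-DRIVEN INTERFACE AUGMENTATION

Put $\eta=1/(10\sqrt d)$ and $t_j=\gamma((1+\eta)^j-1)$, and let $J$ be least with $t_J>2$. The *ladder* of $g\in\mathcal H$ consists of the atoms $\mathbf 1\{g\ge\pm t_j\}$ for $0\le j\le J$. It has $O(\sqrt d\log(1/\gamma))$ atoms. Repairing a head with its ladder makes progress for all later heads.

**Theorem 7 (Bounded number of repairs).** *Let $\nu$ be any law on $B$, and start with the ladders of the $d$ coordinates. Whenever a head $h\in\mathcal H$ with $\mathrm{Unc}_\gamma(A,h)>\varepsilon$ is presented, add its ladder to $A$. For every sequence of heads, including an adaptively chosen one, at most $(d/\varepsilon)\ln(3/(2\gamma))$ additions occur.*

Geometric certificates also transfer from a sample to the population, even when no two records share a cell.

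**Proposition 8 (Population transfer).** *Let $k\ge d$. With $O((kd^2\log k+\log(1/\delta))/\varepsilon^2)$ independent unlabeled records, with probability at least $1-\delta$, the empirical and population values of $\mathrm{Unc}_\gamma(A,h)$ differ by at most $\varepsilon$ for all $|A|\le k$ and $h\in\mathcal H$.*

Applying Theorem 2 to the empirical law thus gives a universal vocabulary from polynomially many records. Computation is the remaining obstacle. For a unit vector $w$, let $P_{w,\beta}$ have density proportional to
$$e^{-\pi|x|^2}\sum_{j\in\mathbb Z}e^{-\pi(j-2\sqrt d\langle w,x\rangle)^2/\beta^2}.$$
The *homogeneous continuous LWE assumption* concerns uniformly random $w$ and any inverse-polynomial $\beta<1$. It says that no polynomial-time algorithm distinguishes $P_{w,\beta}$ from the Gaussian with density $e^{-\pi|x|^2}$ with constant advantage. Bruna et al. (2021) derive it from the quantum hardness of worst-case lattice problems with polynomial approximation factors.

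**Proposition 9 (Hardness without an auditor).** *Under this assumption, no algorithm running in time polynomial in $d$ can, from samples of an arbitrary law on $\mathbb R^d$, output with probability $2/3$ an interface with $\mathrm{Err}(A,h)\le1/(16\sqrt d)$ for all heads.*

By Proposition 3, such an interface always exists with $O(d^{3/2}\log d)$ atoms.

## 5 WHAT THE THEOREMS ESTABLISH

Adequacy for linear decisions can be secured for a representation and its law, independently of the head. The guarantee survives any retraining of the head, although the inputs on which the display abstains may change. Both exact lower bounds exhibit cells carrying positive mass of each decision. They therefore persist if certification is weakened to purity on the support, the notion behind the mixed-fiber counts of Anonymous (2026).

The results have limits. They do not give the selected directions a human meaning, and they cannot repair B1. The factors $d^{3/2}/\varepsilon$ and $\log(1/\gamma)/\varepsilon$ are proved necessary by different laws, and we do not prove that one law forces the full product. We also leave open whether the exact budget has a bound polynomial in $d$ and $1/\varepsilon$ that is independent of $\gamma$. By Theorem 5, its exponent in $1/\varepsilon$ would be at least $3/2$.

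## 6 CONCLUSION

Missing directions need not be repaired one decision at a time. Every law admits a vocabulary with nearly $d/\varepsilon$ directions that certifies all linear heads on most inputs outside their margins. Compared with approximate agreement, exactness introduces two unavoidable costs: a square root of the dimension and a logarithm of the precision.

## REFERENCES

Anonymous. Vocabulary-relative traceability: Representability before complexity. Submission to ICLR 2027, 2026.

A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. Ziegler. *Oriented Matroids*. Cambridge University Press, second edition, 1999.

J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. In *STOC*, 2021.

G. Elekes. Sums versus products in number theory, algebra and Erdős geometry. In *Paul Erdős and His Mathematics II*, 2002.

K. Fan. A minimax inequality and applications. In *Inequalities III*, 1972.

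L. Guth and N. H. Katz. On the Erdős distinct distances problem in the plane. *Annals of Mathematics*, 181, 2015.

S. Har-Peled and D. W. Zheng. Halving by a thousand cuts or punctures. In *SODA*, 2023. arXiv:2208.11275.

L. Hu, A. Jayant, P. Li, P. Okoroafor, and A. Shetty. Communication complexity of universal features. arXiv:2610.27402, 2026.

D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *FOCS*, 2017.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

P. W. Koh, T. Nguyen, Y. S. Tang, S. Mussmann, E. Pierson, B. Kim, and P. Liang. Concept bottleneck models. In *ICML*, 2020.

R. A. Maronna. Robust M-estimators of multivariate location and scatter. *Annals of Statistics*, 4, 1976.

J. Matoušek. Efficient partition trees. *Discrete & Computational Geometry*, 8, 1992.

Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete & Computational Geometry*, 51, 2014.

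R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences*, 316, 1993.

R. L. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. In *AAAI*, 1988.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

A. Wiesel. Geodesic convexity and covariance estimation. *IEEE Transactions on Signal Processing*, 60, 2012.

## A MAIN-TO-APPENDIX MAP AND CITED TOOLS

Appendices B, C and D prove the statements of Sections 2, 3 and 4, respectively. Besides textbook facts, they use the following results.

1. **Cell count.** An interface with $k\ge d$ atoms has at most $\sum_{j\le d}\binom kj\le(ek/d)^d$ cells, including degenerate ones (see Anonymous, 2026, Proposition 16).
2. **Fan's inequality** (Fan, 1972). Let $\mathcal P$ be a nonempty compact convex set in a Hausdorff topological vector space. Suppose $F(\pi,\rho)$ is affine in $\pi$, continuous in $\rho$, and $F(\rho,\rho)\le a$ for all $\rho\in\mathcal P$. Then some $\rho^*$ satisfies $F(\pi,\rho^*)\le a$ for all $\pi\in\mathcal P$.
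3. **Matrix Chernoff bound** (Tropp, 2012). Let $Y_i$ be independent positive semidefinite $d\times d$ matrices with $\|Y_i\|\le R$ and $\sum_i\mathbb EY_i=I$. Then $\sum_iY_i\succeq I/2$ except with probability at most $de^{-1/(8R)}$.
4. **Blaschke–Santaló inequality.** An origin-symmetric convex body $D$ and its polar satisfy $\mathrm{vol}(D)\,\mathrm{vol}(D^\circ)\le\mathrm{vol}(B)^2$.
5. **Sign patterns** (Pollack & Roy, 1993). Any $N\ge p$ polynomials of degree at most $q$ in $p$ real variables have at most $(CqN/p)^p$ sign patterns, zeros included.

## B THE UPPER BOUNDS

### B.1 Ladders

For $x\in B$ and $h\in\mathcal H$, write
$$v_h=v_h(x)=\frac{w_h}{|h(x)|+\gamma}.$$
Let $S\subset\mathcal H$ be finite and contain the coordinate heads. Let $A_S$ be the union of its ladders, and put
$$Z_S(x)=\{z:\ |\langle v_g,z\rangle|\le1\text{ for all }g\in S\}.$$

**Lemma 10 (Failure has a witness).** *Every $z\in Z_S(x)$ has $|z|^2\le3d$. If $|h(x)|\ge\gamma$ and $A_S$ does not certify $h$ at $x$, then some $z\in Z_S(x)$ has $|\langle v_h,z\rangle|\ge5\sqrt d$.*

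*Proof.* The coordinate heads give $|z_i|\le|x_i|+\gamma\le3/2$, which proves the first claim.

Take $y\in A_S[x]$ with $R_h(y)\ne R_h(x)$. For $g\in S$ we have $|g(x)|\le2<t_J$. So $g(x)$ and $g(y)$ lie in a common interval $[t_j,t_{j+1})$ or $[-t_{j+1},-t_j)$, with $t_j\le|g(x)|$. Its length is $\eta(t_j+\gamma)\le\eta(|g(x)|+\gamma)$. Hence $z=(y-x)/\eta$ lies in $Z_S(x)$.

Finally, $|h(y)-h(x)|\ge|h(x)|\ge(|h(x)|+\gamma)/2$. Thus $|\langle v_h,z\rangle|\ge1/(2\eta)=5\sqrt d$. □

### B.2 Local ellipsoids

Let $\mathcal P$ be the set of probability measures on $\mathcal H$. It is compact and metrizable in the weak topology. For $t>0$ put
$$\psi(t)=\min\{1,(t-1)_+\},\qquad\omega(t)=\psi(t)/t.$$
Both functions vanish for $t\le1$, so $0\le\omega\le\psi\le1$. The next matrix is a regularized M-estimator of scatter (Maronna, 1976). The uniqueness argument is geodesic convexity, as in Wiesel (2012).

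**Lemma 11 (Local ellipsoid).** *For each $T>0$ there is a continuous map $(x,\rho)\mapsto\Sigma$ from $B\times\mathcal P$ to positive definite matrices such that, with $\tau_h=v_h^\top\Sigma^{-1}v_h$,*
$$\Sigma=I+T\int\omega(\tau_h)\,v_hv_h^\top\,d\rho(h),\qquad\int\psi(\tau_h)\,d\rho(h)\le\frac dT.\tag{1}$$

*Proof.* Let $\ell(t)=\int_0^t\omega$. For positive definite $P$, define
$$\mathcal E(P)=\operatorname{tr}P-\ln\det P+T\int\ell(v_h^\top Pv_h)\,d\rho(h).$$
This is jointly continuous in $(x,\rho,P)$. We have $\ell\ge0$ and $\mathcal E(I)\le d+T\ell(\gamma^{-2})$. The sets $\{\mathcal E\le\mathcal E(I)\}$ therefore lie in one compact set of positive definite matrices, independent of $(x,\rho)$. So a minimizer exists.

Two distinct positive definite matrices are joined by a curve $P_t=Q\operatorname{diag}(e^{t\lambda_i})Q^\top$, $0\le t\le1$, with $Q$ invertible and $\lambda\ne0$. Along it, $\operatorname{tr}P_t$ is strictly convex, $\ln\det P_t$ is affine, and $\ln(v^\top P_tv)$ is convex for $v\ne0$. The function $s\mapsto\ell(e^s)$ has derivative $\psi(e^s)$, so it is convex and nondecreasing. Hence $\mathcal E(P_t)$ is strictly convex and the minimizer is unique. Uniqueness and the common compact set make it continuous in $(x,\rho)$.

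Let $\Sigma$ be its inverse. The vanishing gradient gives the identity in (1). Multiplying by $\Sigma^{-1}$ and taking traces gives $d=\operatorname{tr}\Sigma^{-1}+T\int\psi(\tau_h)\,d\rho$, which proves the inequality. □

### B.3 Proof of Theorem 2 (Universal exact vocabulary)

*One distribution for all heads.* Take $T=2d/\varepsilon$ and define
$$F(\pi,\rho)=\iint\psi\big(v_h(x)^\top\Sigma(x,\rho)^{-1}v_h(x)\big)\,d\pi(h)\,d\nu(x).$$
It is affine in $\pi$ and continuous in $\rho$, and (1) gives $F(\rho,\rho)\le\varepsilon/2$. Fix the measure $\rho^*$ supplied by Fan's inequality, and from now on let $\Sigma=\Sigma(x,\rho^*)$. Take $\pi$ to be a point mass. Since $\psi=1$ on $[2,\infty)$,
$$\nu\{x:\tau_h(x)\ge2\}\le\varepsilon/2\qquad\text{for every }h\in\mathcal H.\tag{2}$$

*A finite list.* Draw $g_1,\dots,g_s$ independently from $\rho^*$, where
$$s=\lceil8(T+1)\ln(2(d+1)/\varepsilon)\rceil.$$
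For fixed $x$, write $v_i=v_{g_i}$ and $\omega_i=\omega(\tau_{g_i})$. Call $x$ *good* if
$$I+\frac Ts\sum_i\omega_iv_iv_i^\top\succeq\frac12\Sigma\qquad\text{and}\qquad\frac Ts\sum_i\omega_i\le2d.\tag{3}$$

Consider the matrices $Y_i=s^{-1}\Sigma^{-1/2}(I+T\omega_iv_iv_i^\top)\Sigma^{-1/2}$. By (1), their expectations sum to $I$. Their norms are at most $(1+T)/s$, because $\Sigma\succeq I$ and $\omega(\tau)\tau\le1$. The first condition thus fails with probability at most $de^{-s/(8(T+1))}$.

The sum in the second condition has independent terms in $[0,T/s]$. Its mean is at most $d$, by (1) and $\omega\le\psi$. The scalar Chernoff bound shows that it exceeds $2d$ with probability at most $e^{-ds/(3T)}$.

The two failure probabilities total at most $\varepsilon/2$. By Fubini's theorem, some list makes the good points have $\nu$-mass at least $1-\varepsilon/2$. Let $S$ be this list together with the coordinate heads. Note that goodness does not refer to any target head.

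*Certification.* Let $x$ be good and $z\in Z_S(x)$. By (3) and Lemma 10,
$$\tfrac12z^\top\Sigma z\le|z|^2+\frac Ts\sum_i\omega_i\langle v_i,z\rangle^2\le5d.$$
If also $\tau_h(x)<2$, Cauchy–Schwarz gives $|\langle v_h,z\rangle|\le\sqrt{20d}<5\sqrt d$. Lemma 10 then shows that $A_S$ certifies $h$ at $x$ whenever $|h(x)|\ge\gamma$. Together with (2), this gives $\mathrm{Unc}_\gamma(A_S,h)\le\varepsilon$ for all $h\in\mathcal H$.

There are at most $s+d$ directions, each with $O(\sqrt d\log(1/\gamma))$ atoms.

For the last claim, a certified cell is a nonempty intersection of halfspaces that misses the halfspace of the opposite decision. By Helly's theorem, at most $d+1$ of these halfspaces already have empty intersection. One of them must be the opposite decision, which leaves at most $d$ readings. □

### B.4 Proof of Proposition 3 (Universal approximate vocabulary)

Start with no atoms, and add $R_h$ whenever $\mathrm{Err}(A,h)>\varepsilon$. The entropy of a bit with mean $p$ is at least $2\min\{p,1-p\}$. Each addition therefore raises the entropy of the readings by more than $2\varepsilon$ bits. After $k\ge d$ additions, the cell count gives $2\varepsilon k\le d\log_2(ek/d)$. Hence the process stops with $k=O(d\varepsilon^{-1}\log(1/\varepsilon))$. □

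## C THE LOWER BOUNDS

### C.1 Proof of Theorem 4 (Dimension and coverage)

Let $A$ attain the budget in question, and put $k=\max\{|A|,d\}$ and $r=d/(2ek)$. Intersect all cells with $B$. Their number $N$ satisfies $Nr^d\le2^{-d}\le1/4$.

Draw a head with $w$ uniform on the sphere and $b$ uniform on $[-a,a]$, where $a=4/\sqrt d$. For any $x\in B$, Chebyshev's inequality gives
$$\Pr(|\langle w,x\rangle|>a/2)\le1/4.\tag{4}$$
An interval of length at least $l$ that meets $[-a/2,a/2]$ contains $b$ with probability at least $\min\{l/(2a),1/4\}$.

*Exact budget.* Cells with $\nu(C)\ge r^d$ have total mass at least $3/4$. For such a cell, let $D$ be the closure of $C-C$. Brunn–Minkowski gives $\mathrm{vol}(D)\ge(2r)^d\mathrm{vol}(B)$. The width $W(w)$ of $C$ in direction $w$ is the support function of $D$. Polar integration and Blaschke–Santaló give
$$\mathbb E\,W(w)^{-d}=\frac{\mathrm{vol}(D^\circ)}{\mathrm{vol}(B)}\le(2r)^{-d}.$$
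So $\Pr(W\le r)\le1/4$. Apply (4) to one point of $C$. It follows that the head splits $C$ into two parts of positive volume with probability at least $\min\{r\sqrt d/16,1/8\}$.

Heads outside $\mathcal H$ split no cell of $B$. Also $\mathbb E\,\nu\{|h|<\gamma\}\le\gamma/a\le\varepsilon/4$. Therefore
$$\tfrac34\min\{r\sqrt d/16,\ 1/8\}\le\tfrac54\varepsilon.$$
This forces $r\le80\varepsilon/(3\sqrt d)$, and so $k\ge d^{3/2}/(150\varepsilon)$.

*Approximate budget.* Draw $x\sim\nu$, and draw $y$ from $\nu$ conditioned on the cell of $x$. Summing over cells gives
$$\Pr(R_h(x)\ne R_h(y))\le2\,\mathrm{Err}(A,h),\qquad\Pr(|x-y|\le r)\le Nr^d\le1/4.$$
Fix $x,y$ with $|x-y|>r$. The standard bound $\Pr(|w_1|\le t/\sqrt d)\le t$ gives $|\langle w,x-y\rangle|\ge r/(4\sqrt d)$ with probability at least $3/4$. Together with (4), the head separates $x$ from $y$ with probability at least $r/64$. Hence $3r/256\le2\varepsilon$, and $k\ge d/(928\varepsilon)$.

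Both lower bounds on $k$ exceed $d$, so in both cases $k=|A|$. □

### C.2 The clustered cone

Fix integers $m\ge4$ and $1\le L\le m$. We start from the incidence grid $G=\{1,\dots,m\}\times\{1,\dots,m^2\}$ of Elekes (2002). Put $\alpha=m^{23}$. For $p=(u,v)\in G$, define
$$U=u+\alpha,\qquad V=v+\alpha^4,\qquad\varphi(p)=(U^2,UV,V^2)\in\mathbb Z^3.$$

**Lemma 12 (Coplanar images come from lines).** *Four distinct points of $G$ that are not collinear have affinely independent images.*

*Proof.* Replace the shifts $\alpha,\alpha^4$ by indeterminates $\xi,\zeta$. Let $\Delta(\xi,\zeta)$ be the determinant with rows $(1,U_i^2,U_iV_i,V_i^2)$. It is an integer polynomial of degree at most three in $\xi$. The absolute values of its coefficients sum to at most $24(2m^2)^6<\alpha$.

Label the points so that the three vectors $p_i-p_1$ are pairwise nonparallel. If three of the points are collinear, take the remaining one as $p_1$. Otherwise any labeling works. At $(\xi,\zeta)=-p_1$ the first row is $(1,0,0,0)$, and
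$$\Delta=\pm\prod_{2\le i<j\le4}(U_iV_j-U_jV_i)\ne0.$$
So $\Delta$ is not the zero polynomial. Substituting $\zeta=\xi^4$ merges no monomials. The resulting nonzero integer polynomial has no root exceeding the sum of the absolute values of its coefficients. Thus $\Delta(\alpha,\alpha^4)\ne0$. □

Put $M=m^{200}$, $\Lambda=M^5$ and $\lambda_u=\Lambda^{-1-(u\bmod L)}$. The *cluster* of $p=(u,v)$ consists of the $m$ points
$$x_{p,j}=\varphi(p)+\lambda_u\,(1,\ j,\ j^2-\tfrac12),\qquad j=1,\dots,m.$$
These points have norm at most $M$ and lie within $M^{-4}$ of $\varphi(p)$.

An atom *cuts* a cluster if its reading is not constant there. The cut is *shallow* if all but at most two points have the same reading, and *deep* otherwise.

**Lemma 13 (One scale per atom).** *An atom cuts at most $m$ clusters, and cuts at most $4m/L$ of them deeply.*

*Proof.* Write the atom as $\mathbf 1\{g\ge0\}$, with unit normal $w$. Let $Z\subseteq G$ index the clusters it cuts. Both claims hold if $|Z|\le3$, so assume $|Z|\ge4$.

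*The set $Z$ lies on a nonvertical line.* For $p,p'\in Z$ we have $|\langle w,\varphi(p)-\varphi(p')\rangle|\le2M^{-4}$. Suppose four points of $Z$ had affinely independent images. Their three differences would form an invertible integer matrix with entries at most $M$ in absolute value. The entries of its inverse would be at most $2M^2$ in absolute value. Every coordinate of $w$ would then be at most $12M^{-2}$ in absolute value, which is impossible. By Lemma 12, $Z$ is collinear.

All cluster points with the same $u$ have the same first coordinate. On that plane, $g$ is an affine function of the other two coordinates, and it is nonconstant if it cuts a cluster there. For fixed $U$, any three of the integer points $(UV,V^2)$ are affinely independent. The same matrix argument in two dimensions shows that $g$ cuts at most two of these clusters. So the line containing $Z$ is not vertical, and $|Z|\le m$.

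*Coordinates adapted to the line.* Let $\sigma$ be its slope, so $|\sigma|\le m^2$. On the line, $V-\sigma U$ equals a constant $\kappa\ge\alpha^4-m^2(m+\alpha)\ge2m^2$. There are unique reals $a,b,c,\theta$ with
$$g(X)=aX_1+\frac b\kappa(X_2-\sigma X_1)+c+\theta\,(X_3-2\sigma X_2+\sigma^2X_1-\kappa^2).$$
For $p\in Z$, substitution gives
$$g(x_{p,j})=r_j+\lambda_u\theta q_j,\tag{5}$$
where
$$r_j=aU^2+bU+c+\lambda_u\Big(a+b\,\frac{j-\sigma}{\kappa}\Big),\qquad q_j=(j-\sigma)^2-\tfrac12.$$
We have $|q_j|\le M$ for all $j$, and $q_j\ge1/2$ for all but at most two $j$.

Let $E=\max\{|a|,|b|,|c|\}$. If $E=0$, then $\theta\ne0$ and every cut is shallow. Assume $E>0$.

*The scale of a deep cut.* The points of $Z$ have distinct integer values $U\le2\alpha$. Lagrange interpolation at any three of them bounds $E$ by $3(2\alpha+1)^2\le M$ times the largest of the three values $|aU^2+bU+c|$. So, apart from at most two exceptional points of $Z$,
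$$E/M\le|aU^2+bU+c|\le ME.$$
The remaining term of $r_j$ has absolute value at most $2\lambda_uE\le E/(2M)$. At a nonexceptional point, all the $r_j$ therefore have the same sign, and $E/(2M)\le|r_j|\le2ME$.

By (5), such a cluster is not cut if $\lambda_u|\theta|<E/(2M^2)$. Any cut is shallow if $\lambda_u|\theta|>4ME$. A deep cut thus requires
$$\frac E{2M^2}\le\lambda_u|\theta|\le4ME.$$
Since $8M^3<\Lambda$, this allows at most one residue of $u$ modulo $L$. The number of deep cuts is at most $\lceil m/L\rceil+2\le4m/L$. □

For each $t\in\{1,\dots,m\}$ and each line of slope $t$ meeting $G$, let $\kappa$ be the value of $V-tU$ on that line. Define the *test function*
$$f(X)=X_3-2tX_2+t^2X_1-\kappa^2.$$
There are fewer than $2m^3$ test functions, and they define distinct planes. If $p$ is on the line, then
$$f(x_{p,j})=\lambda_u\big((j-t)^2-\tfrac12\big).\tag{6}$$
So $f$ separates $x_{p,t}$ from the rest of its cluster.

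**Lemma 14 (Many clusters survive).** *If $|A|\le Lm^2/16$, then at least $m^3/2$ clusters each have at least $m/2$ points in one cell.*

*Proof.* By Lemma 13, at most $4m|A|/L\le m^3/4$ clusters receive a deep cut. There are at most $m|A|$ cuts in total, so at most $4|A|\le m^3/4$ clusters receive more than $m/4$ cuts. In each remaining cluster, delete at most two points per cut to make that reading constant. At least $m/2$ points remain, and they have identical readings. □

### C.3 Proof of Theorem 5 (Precision)

Take
$$m=\Big\lfloor\frac1{4\sqrt\varepsilon}\Big\rfloor,\qquad l=\frac{\ln(1/\gamma)}{500\ln(1/\varepsilon)}\ge2,\qquad L=\min\{m,\lfloor l\rfloor-1\}\ge\min\{m,l/3\}.$$
Scale the construction by $1/M$, and let $\nu$ be uniform on its $m^4$ points. The normalized test functions belong to $\mathcal H$. By (6), each has absolute value at least $\Lambda^{-L-1}$ on the clusters of its line. Since $\Lambda\le\varepsilon^{-500}$ and $L+1\le l$, this is at least $\gamma$.

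Suppose $|A|\le Lm^2/16$. Consider a cluster from Lemma 14 and its points in a common cell. For each such point $x_{p,t}$, the test head of slope $t$ through $p$ takes both decisions on that cell. Thus at least $m/2$ test heads each leave at least $m/2$ points of the cluster uncertified. Summing over all test heads,
$$\sum_h\mathrm{Unc}_\gamma(A,h)\ge\frac{m^3}2\cdot\frac m2\cdot\frac m2\cdot\frac1{m^4}=\frac m8.$$
Some test head therefore has $\mathrm{Unc}_\gamma(A,h)>1/(16m^2)\ge\varepsilon$. Hence $K^{\rm ex}>Lm^2/16$, which is the stated bound. □

### C.4 Proof of Corollary 6 (No near-linear weak cuttings)

Take $L=m$, $\varepsilon=1/(4m^2)$, and the $n<2m^3$ test planes. Consider any set of at most $m^3/16=\varepsilon^{-3/2}/128$ planes. Orient them so that all normals have positive inner product with one generic vector $e$.

Lemma 14 gives at least $m/2$ points of one cluster with identical readings. A sufficiently small translation along $e$ puts them in one open cell and preserves the strict signs in (6). That cell meets at least $m/2>\varepsilon n$ test planes. □

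## D PROOFS FOR INTERFACE AUGMENTATION

### D.1 Proof of Theorem 7 (Bounded number of repairs)

We use the value of the D-optimal design (Kiefer & Wolfowitz, 1960) as a potential. For the current set $S$ of heads, define
$$\Phi_S(x)=\max_\pi\ \ln\det\sum_{g\in S}\pi_g\,v_g(x)v_g(x)^\top,$$
where $\pi$ ranges over probability vectors on $S$. This is measurable in $x$ and nondecreasing in $S$. Uniform weights on the coordinates give $\Phi_S\ge d\ln(4/(9d))$. Every such matrix has trace at most $\gamma^{-2}$, so $\Phi_S\le d\ln(1/(d\gamma^2))$. The total possible increase is $2d\ln(3/(2\gamma))$.

Suppose $|h(x)|\ge\gamma$ and $h$ is not certified at $x$. Let $Q$ be a maximizing matrix, and let $z$ be the witness from Lemma 10. Then $z^\top Qz\le1$, so $v_h^\top Q^{-1}v_h\ge25d$. Consequently
$$\det\frac{dQ+v_hv_h^\top}{d+1}=\Big(\frac d{d+1}\Big)^d\Big(1+\frac{v_h^\top Q^{-1}v_h}d\Big)\det Q\ge\frac{26}e\det Q.$$
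Adding $h$ raises $\Phi_S(x)$ by more than $2$. Each repair therefore raises $\int\Phi_S\,d\nu$ by more than $2\varepsilon$, and the bound follows. □

### D.2 Proof of Proposition 8 (Population transfer)

Repeat atoms so that there are exactly $k$. The pair $(A,h)$ is then a coefficient matrix with $p=(k+1)(d+1)$ entries. The signs of its minors determine the oriented matroid of its rows together with the standard basis. They therefore determine which joint readings of $A$ and $R_h$ occur in $\mathbb R^d$ (Björner et al., 1999, Chapter 3), and hence which cells are certified. There are at most $(2k+2)^{d+1}$ minors, each of degree at most $d+1$.

On $n$ fixed points, another $n(k+2)$ affine polynomials determine the readings and the condition $|h(x)|\ge\gamma$. By the sign-pattern bound, the sets measured by $\mathrm{Unc}_\gamma$ cut out at most $\exp(O(kd(\log n+d\log k)))$ subsets of these points. Their VC dimension is thus $O(kd^2\log k)$. The uniform convergence theorem for VC classes gives the claim. □

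### D.3 Proof of Proposition 9 (Hardness without an auditor)

Let a polynomial $k=k(d)$ bound the algorithm's output size, and put $\beta=1/(256k^{3/2}\sqrt d)$.

Completing the square shows that $P_{w,\beta}$ is a Gaussian mixture with weights proportional to $e^{-\pi j^2/(\beta^2+4d)}$. Its component $P_0$ with $j=0$ has weight at least $1/(1+\sqrt{\beta^2+4d})\ge1/(4\sqrt d)$. This component is invariant under the reflection $x\mapsto x'$ in $w^\perp$, and it satisfies $\mathbb E\langle w,x\rangle^2\le\beta^2$.

For $h=\langle w,\cdot\rangle$, the points $x$ and $x'$ almost surely have opposite decisions. Hence
$$\mathrm{Err}(A,h)\ge\frac1{8\sqrt d}\,P_0(x'\in A[x]).$$
If the algorithm succeeds, some atom $\mathbf 1\{g\ge0\}$, normalized to have a unit normal, separates $x$ from $x'$ with $P_0$-probability at least $1/(2k)$. Separation implies $|g(x)|\le2|\langle w,x\rangle|$. By Chebyshev's inequality, the right side exceeds $4\beta\sqrt k$ with probability at most $1/(4k)$. Therefore
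$$P_{w,\beta}\big(|g|\le4\beta\sqrt k\big)\ge\frac1{16k\sqrt d}.$$

Under the Gaussian, one-dimensional densities are at most one, so every such slab has mass at most $8\beta\sqrt k=1/(32k\sqrt d)$. Run the algorithm, and estimate the slab mass of each output atom on polynomially many fresh samples. This distinguishes the two laws with constant advantage, contradicting the assumption. □
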